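\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,algorithmic,algorithm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exm}{Example}
\newtheorem{asm}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\tmin}{\underline{t}}
\newcommand{\tmax}{\overline{t}}
\begin{document}

\title{On the linear convergence of the stochastic column-block Bregman method with nonsmooth penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic column-block nonlinear Bregman method is known to converge linearly when the penalty is smooth and the Jacobian has full column rank and condition number below $1.273$. For separable penalties, including $\lambda\|x\|_1+\frac12\|x\|_2^2$, we remove all three restrictions and allow every tangential cone constant $\eta<1$. Smoothness is replaced by an error bound, which is also necessary for the resulting estimate. For nonseparable penalties we raise the admissible condition number to $1+\sqrt2$. Examples show that this number, and our bound on the relaxation parameter for linear systems, cannot be increased.
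\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} solutions of a system
\begin{equation}\label{eq:sys}
f(x)=0,\qquad f:\cD\subseteq\R^n\to\R^m,
\end{equation}
are commonly sought through the problem
\begin{equation}\label{eq:opt}
\min_{x\in\cD}\varphi(x)\quad\text{s.t.}\quad f(x)=0
\end{equation}
with a strongly convex penalty $\varphi$. The standard choice is the elastic net $\varphi(x)=\lambda\|x\|_1+\frac12\|x\|_2^2$ with $\lambda>0$.

For linear systems and this penalty, Lai and Yin \cite{LaiYin} proved linear convergence of the linearized Bregman method \cite{Yin08}. Sch\"opfer and Lorenz \cite{SL} did the same for the randomized sparse Kaczmarz method. Gower et al. \cite{Gower} and Xiao et al. \cite{Xiao} developed row and row-block Bregman methods for nonlinear systems. On a linear system, these methods move the subgradient within the row space of the matrix. Column methods do not.

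Among column methods, Jin and Liu \cite{JinLiu} analyzed a randomized block iteration with a prescribed step size for linear ill-posed problems, and extended it to convex penalties. Jiang et al. \cite{Jiang} treated nonlinear systems with an adaptive step size and $\varphi=\frac12\|\cdot\|_2^2$. Bao et al. \cite{Bao} combined this step size with a Bregman update to obtain the stochastic column-block nonlinear Bregman (SCBNB) method. Their Theorem 1 gives linear convergence in expectation if $\varphi$ is smooth, the Jacobian has full column rank, the ratio $\kappa$ of its extreme singular values satisfies $\kappa^2<(1+\sqrt5)/2$, and the tangential cone constant $\eta$ is small enough in terms of $\kappa$. The elastic net is not smooth, so it is not covered. The later analysis of a greedy double-block variant \cite{Bao2} also requires smoothness, full column rank and a small spread of singular values.

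In this paper we improve \cite[Theorem 1]{Bao} without changing the algorithm. Theorem \ref{thm1} treats separable penalties, which may be nonsmooth. It holds for every $\eta<1$ and every condition number, and the Jacobian need not have full column rank. Two things stand in the way of such a result. The step size depends on the sampled block, so the mean update is not a multiple of the gradient. Also, the iterates can stagnate while the subgradients move \cite{Osher}, so the residual need not contract in one step. Our main tool, Lemma \ref{lem:move}, is a lower bound on the movement of the iterates over a fixed number of steps. Theorem \ref{thm2} treats nonseparable penalties for $\kappa<1+\sqrt2$. It covers the whole parameter range established in \cite{Bao} and at least doubles the rate constant derived there.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nabla f(x)$ for the Jacobian, and $\nabla f_{:,J}(x)$ for its columns with indices in $J$. The orthogonal projector onto the coordinates in $J$ is $P_J$. The symbol $\E_k$ denotes expectation given the first $k$ sampled blocks, and $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$.

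Section \ref{sec2} recalls the method and presents the lemmas and convergence theorems. Section \ref{sec3} gives examples on their sharpness, and Section \ref{sec4} concludes. The theorems are proved in the appendices.

\section{Convergence of the stochastic column-block nonlinear Bregman method}\label{sec2}

We begin with some standard facts. Let $\varphi:\R^n\to\R$ be $\gamma$-strongly convex. Its conjugate $\varphi^*$ is differentiable, and $x=\nabla\varphi^*(x^*)$ is equivalent to $x^*\in\partial\varphi(x)$.

\begin{defin}
For $x^*\in\partial\varphi(x)$, the Bregman distance is $D_\varphi^{x^*}(x,y)=\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle$.
\end{defin}

\begin{lem}\label{lem:breg}
For $x^*\in\partial\varphi(x)$, $u^*\in\partial\varphi(u)$ and $w\in\R^n$,
\begin{gather}
\tfrac\gamma2\|x-u\|^2\le D_\varphi^{x^*}(x,u)\le\tfrac1{2\gamma}\|x^*-u^*\|^2,\qquad
\gamma\|x-u\|^2\le\langle x^*-u^*,x-u\rangle,\label{eq:b1}\\
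D_\varphi^{u^*}(u,w)\le D_\varphi^{x^*}(x,w)+\langle u^*-x^*,u-w\rangle,\label{eq:b2}\\
D_\varphi^{u^*}(u,w)\le D_\varphi^{x^*}(x,w)+\langle u^*-x^*,x-w\rangle+\tfrac1{2\gamma}\|u^*-x^*\|^2.\label{eq:b3}
\end{gather}
\end{lem}
\begin{proof}
The first inequality is strong convexity. The others follow from it, from Young's inequality, and from the identity
$D_\varphi^{u^*}(u,w)=D_\varphi^{x^*}(x,w)-D_\varphi^{x^*}(x,u)+\langle u^*-x^*,u-w\rangle$, used with $w=x$ for \eqref{eq:b1}.
\end{proof}

Let $J_1,\dots,J_\tau\subseteq\{1,\dots,n\}$ be blocks such that every index lies in the same fraction $p>0$ of them. A partition, as in the proof in \cite{Bao}, has $p=1/\tau$. The family of all subsets of size $q$, as in \cite{Jiang}, has $p=q/n$. Algorithm \ref{alg} is the method of \cite{Bao}.

\begin{algorithm}[H]
\caption{SCBNB \cite{Bao}}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $\delta\in(0,2)$, $x_0^*\in\R^n$, $x_0=\nabla\varphi^*(x_0^*)$
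\FOR{$k=0,1,\dots$}
\STATE Draw $\xi_k$ uniformly from $J_1,\dots,J_\tau$, independently of the past
\STATE With $P_k=P_{\xi_k}$ and $g_k=\nabla f(x_k)^Tf(x_k)$, set $t_k=\delta\gamma\|P_kg_k\|^2/\|\nabla f(x_k)P_kg_k\|^2$
\STATE $x_{k+1}^*=x_k^*-t_kP_kg_k$, \quad $x_{k+1}=\nabla\varphi^*(x_{k+1}^*)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $P_kg_k=0$, nothing is updated, and the analysis may give $t_k$ any convenient value. We put $r_k=\|f(x_k)\|$ and $d_k=x_{k+1}-x_k$, and exclude the trivial case $r_0=0$. Since $\E_kP_k=pI$, vectors $u,v$ determined before step $k$ satisfy
\begin{equation}\label{eq:P}
\E_k\|P_ku\|^2=p\|u\|^2,\qquad \E_k|\langle P_ku,v\rangle|\le\E_k\big[\|P_ku\|\|P_kv\|\big]\le p\|u\|\|v\|.
\end{equation}

\begin{asm}\label{asm}
i) $\cD$ is closed and convex, and $f$ is continuously differentiable with $\|\nabla f\|\le\smax$ on $\cD$. The set $\cS=\{y\in\cD:f(y)=0\}$ contains a point $\hat x$.

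ii) The tangential cone condition \cite{KNS} holds with some $\eta\in[0,1)$:
\[
\|f(x)-f(y)-\nabla f(x)(x-y)\|\le\eta\|f(x)-f(y)\|,\qquad x,y\in\cD.
\]

iii) $\varphi:\R^n\to\R$ is $\gamma$-strongly convex.

iv) For each block $J$, the nonzero singular values of $\nabla f_{:,J}(x)$, $x\in\cD$, lie in an interval $[\smin_J,\smax_J]\subset(0,\smax]$.
\end{asm}

Part iv) holds for every linear system. It also holds if $\cD$ is bounded and each block, taken alone, has full column rank on $\cD$. Because $\nabla f_{:,J}^Tf$ lies in the row space of $\nabla f_{:,J}$, we have
\begin{equation}\label{eq:t}
\tmin:=\frac{\delta\gamma}{\max_J\smax_J^2}\le t_k\le\frac{\delta\gamma}{\smin_{\xi_k}^2}\le\frac{\delta\gamma}{\min_J\smin_J^2}=:\tmax,
\qquad \gamma\|d_k\|\le\|x_{k+1}^*-x_k^*\|\le\tmax\,\smax r_k.
\end{equation}
The ratio $\rho=\tmax/\tmin$ does not depend on $\delta$. Put $A=\nabla f(\hat x)$. Applying ii) to the pairs $(x,y)$ and $(\hat x,x)$ gives, for $x\in\cD$ and $y\in\cS$,
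\begin{gather}
\langle\nabla f(x)^Tf(x),x-y\rangle\ge(1-\eta)\|f(x)\|^2,\label{eq:c1}\\
(1-\eta)\|f(x)\|\le\|A(x-\hat x)\|\le(1+\eta)\|f(x)\|.\label{eq:c2}
\end{gather}

\begin{defin}
The penalty is \emph{separable} if $\varphi(x)=\sum_G\varphi_G(x_G)$, where the groups $G$ partition $\{1,\dots,n\}$ and every block is a union of groups.
\end{defin}

In that case the Bregman distance is a sum of nonnegative terms, one per group. Moreover $\nabla\varphi^*$ acts group by group, so $P_kd_k=d_k$. The elastic net is separable for every family of blocks.

\begin{defin}
The \emph{error bound} holds with constant $\Theta>0$ if for all $x\in\cD$ and $x^*\in\partial\varphi(x)$ there is $y\in\cS$ with
\begin{equation}\label{eq:EB}
D_\varphi^{x^*}(x,y)\le\Theta\|f(x)\|^2.
\end{equation}
\end{defin}

The subgradient in \eqref{eq:EB} is not restricted to a row space. The next lemma verifies the bound by adapting an argument for piecewise linear-quadratic functions from \cite[Section 3]{SL}. We use Hoffman's theorem \cite{Hoffman}: if a polyhedron $\cC$ meets $\mathcal L=\{y:Ay=b\}$, there is $h_0$ such that $\operatorname{dist}(u,\cC\cap\mathcal L)\le h_0\|Au-b\|$ for all $u\in\cC$.

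\begin{lem}\label{lem:EB}
Let Assumption \ref{asm} hold and let $\varphi=\psi+\pi$. Here $\psi$ is convex with an $M$-Lipschitz gradient, and $\pi$ is a maximum of finitely many affine functions and is $\Lambda$-Lipschitz. Suppose that $\cD$ is a polyhedron (for example a box or $\R^n$), or that $A$ has full column rank. Then there are $h>0$ and $r_*\in(0,\infty]$ with the following properties.

i) If $x\in\cD$ and $\|f(x)\|<r_*$, some $y\in\cS$ satisfies
\[
D_\varphi^{x^*}(x,x+s(y-x))\le\tfrac12Mh^2s^2\|f(x)\|^2\qquad\text{for all }s\in[0,1],\ x^*\in\partial\varphi(x).
\]

ii) The error bound holds with $\Theta=\frac12Mh^2+2\Lambda h/r_*$.

The constants $h,r_*$ do not change if $\pi$ is multiplied by a positive number. If $\pi=0$, then $r_*=\infty$. If $A$ has full column rank, one can take $h=(1+\eta)/\sigma_{\min}(A)$.
\end{lem}
\begin{proof}
Let $\cD'=\R^n$ if $A$ has full column rank, and $\cD'=\cD$ otherwise. By \eqref{eq:c2}, $\cS=\{y\in\cD':Ay=A\hat x\}$. Write $\pi=\max_l\pi_l$ with affine $\pi_l$. For $x\in\cD$ define
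\[
\cC_x=\{u\in\cD':\ \pi_l(u)=\pi(u)\text{ for every }l\text{ with }\pi_l(x)=\pi(x)\}.
\]
This is a polyhedron containing $x$, and only finitely many such sets occur. Every subgradient of $\pi$ at $x$ is a convex combination of the gradients of the $\pi_l$ active at $x$. Hence the Bregman distance of $\pi$ from $x$ vanishes on $\cC_x$, and $D_\varphi^{x^*}(x,u)\le\frac M2\|x-u\|^2$ for $u\in\cC_x$.

Take a common Hoffman constant $h_0>0$ for $\cD'$ and those $\cC_x$ that meet $\cS$, and put $h=(1+\eta)h_0$. For full column rank, $h_0=1/\sigma_{\min}(A)$ works. If $\cC_x$ misses $\cS$, the polyhedron $A\cC_x$ has positive distance from $A\hat x$. Let $(1+\eta)r_*$ be the least of these distances, or $\infty$ if there are none.

If $\|f(x)\|<r_*$, then $\cC_x$ meets $\cS$ by \eqref{eq:c2}. The nearest $y\in\cC_x\cap\cS$ has $\|x-y\|\le h\|f(x)\|$, which proves i), and ii) for these $x$. If $\|f(x)\|\ge r_*$, the nearest $y\in\cS$ has $\|x-y\|\le h\|f(x)\|$, and
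$D_\varphi^{x^*}(x,y)\le\frac M2\|x-y\|^2+2\Lambda\|x-y\|\le\Theta\|f(x)\|^2$.
\end{proof}

We now show that the iterates cannot stagnate for long. For given $H\ge0$ and $R>0$, put
\begin{equation}\label{eq:const}
\theta=\sqrt{\frac{2\Theta}{\gamma}},\qquad
K=\left\lceil\frac1p\max\Big\{1,\frac{4\Theta}{(1-\eta)\tmin}\Big\}\right\rceil,\qquad N=pK,\qquad
a=\frac{1-\eta}{4\rho\,[(\smax^2+HR)\theta+3\smax]}.
\end{equation}

\begin{lem}\label{lem:move}
Let Assumption \ref{asm} and the error bound hold, and let $\varphi$ be separable. Suppose that
\begin{equation}\label{eq:mod}
\|\nabla f(x)-\nabla f(x')\|\le\varepsilon+H\|x-x'\|\quad\text{on }\cD,\qquad\text{where }\varepsilon=\frac{1-\eta}{4\rho\theta}.
\end{equation}
Suppose also that $r_0\le R$ and that $x_0,\dots,x_K\in\cD$ on every sample path. Put $S=\sum_{k<K}\E\|d_k\|^2$ and $U=\sqrt{NS}$. Then
\[
U\ge ar_0,\qquad\text{and}\qquad\|r_k\|_{L^2}\le r_0+2\smax U\quad\text{for }k\le K.
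\]
\end{lem}
\begin{proof}
\emph{Step 1: displacement.} For a unit vector $z$, \eqref{eq:P} gives $\E_j\langle d_j,z\rangle=\E_j\langle d_j,P_jz\rangle\le(p\,\E_j\|d_j\|^2)^{1/2}$. Thus $\|\E_jd_j\|^2\le p\,\E_j\|d_j\|^2$. The martingale differences $d_j-\E_jd_j$ are orthogonal in $L^2$, and $N\ge1$. Therefore, for $k\le K$,
\begin{equation}\label{eq:disp}
\|x_k-x_0\|_{L^2}\le\Big\|\sum_{j<k}\E_jd_j\Big\|_{L^2}+\Big\|\sum_{j<k}(d_j-\E_jd_j)\Big\|_{L^2}\le\sqrt{KpS}+\sqrt S\le2U.
\end{equation}
Since $f$ is $\smax$-Lipschitz, the bound on $\|r_k\|_{L^2}$ follows.

As $a\le1/(12\smax)$, it remains to treat the case $U\le r_0/(2\smax)$. Put $L=\smax^2+HR$. From
\[
g_k-g_0=\nabla f(x_k)^T(f(x_k)-f(x_0))+(\nabla f(x_k)-\nabla f(x_0))^Tf(x_0)
\]
and $\|g_k\|\le\smax r_k$ we then get
\begin{equation}\label{eq:g}
\|g_k-g_0\|_{L^2}\le2LU+\varepsilon r_0,\qquad\|g_k\|_{L^2}\le2\smax r_0.
\end{equation}

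\emph{Step 2: a comparison point.} Take $y\in\cS$ from \eqref{eq:EB} at $(x_0,x_0^*)$, so that $\|x_0-y\|\le\theta r_0$. Define $w$ group by group:
\[
w_G=\begin{cases}y_G,&\langle(g_0)_G,(x_0-y)_G\rangle>0,\\(x_0)_G,&\text{otherwise}.\end{cases}
\]
Let $v=x_0-w$. Separability and \eqref{eq:c1} give
\begin{equation}\label{eq:w}
D_\varphi^{x_0^*}(x_0,w)\le\Theta r_0^2,\quad\|v\|\le\theta r_0,\quad\langle g_0,v\rangle\ge(1-\eta)r_0^2,\quad\langle P_Jg_0,v\rangle\ge0\ \text{ for every block }J.
\end{equation}
The point $w$ need not be a solution. Its purpose is the last property, which lets us replace $t_k$ by $\tmin$ in the leading term below.

\emph{Step 3: telescoping.} Summing \eqref{eq:b2} along the iteration yields
\[
\sum_{k<K}t_k\langle P_kg_k,x_{k+1}-w\rangle\le D_\varphi^{x_0^*}(x_0,w)\le\Theta r_0^2.
\]
Insert $x_{k+1}-w=v+(x_k-x_0)+d_k$ and use \eqref{eq:t} and \eqref{eq:w}:
\[
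\tmin\sum_{k<K}\langle P_kg_0,v\rangle\le\Theta r_0^2+\tmax\sum_{k<K}\Big(|\langle P_k(g_k-g_0),v\rangle|+|\langle P_kg_k,x_k-x_0\rangle|+\|P_kg_k\|\|d_k\|\Big).
\]
The left side has expectation at least $N\tmin(1-\eta)r_0^2$. By \eqref{eq:P}, \eqref{eq:disp}, \eqref{eq:g} and the Cauchy--Schwarz inequality, the three sums on the right have expectations at most
\[
N\theta r_0(2LU+\varepsilon r_0),\qquad4N\smax r_0U,\qquad2\smax r_0\sqrt{KpS}\le2N\smax r_0U.
\]
Dividing by $N\tmin r_0$, we obtain
\[
(1-\eta)r_0\le\frac{\Theta}{N\tmin}r_0+\rho\theta\varepsilon r_0+2\rho(L\theta+3\smax)U.
\]
Each of the first two terms on the right is at most $(1-\eta)r_0/4$. Hence $U\ge ar_0$.
\end{proof}

The theorems suppose that the iterates lie in $\cD$, as the proof in \cite{Bao} does implicitly. This is automatic for $\cD=\R^n$, and Proposition \ref{prop} dispenses with it near a solution.

\begin{thm}\label{thm1}
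Let Assumption \ref{asm} and the error bound hold, let $\varphi$ be separable, and let the iterates of Algorithm \ref{alg} lie in $\cD$. Consider either of the following cases.

i) $\nabla f$ is $H$-Lipschitz on $\cD$, $r_0\le R$, and
\[
0<\delta<\delta_*:=\min_J\frac{2\smin_J^2}{\smax_J^2+HR}.
\]

ii) $\cD$ is bounded, $R=\max_\cD\|f\|$, and $0<\delta\le\delta_0$ for a suitable $\delta_0>0$ that does not depend on $x_0^*$.

Then there are $C\ge1$ and $c\in(0,1)$, depending on $x_0^*$ only through $R$, such that
\begin{equation}\label{eq:lin}
\E\|f(x_k)\|^2\le C(1-c)^k\|f(x_0)\|^2\qquad\text{for all }k\ge0.
\end{equation}
In case i), with the constants in \eqref{eq:const}, one can take
\[
C=2,\qquad c=\frac{2(1-\delta/\delta_*)\gamma a^2}{pK^2\tmax}.
\]
The iterates converge almost surely to a random point $x_\infty\in\cS$, and
\begin{equation}\label{eq:it}
\frac\gamma2\E\|x_k-x_\infty\|^2\le\E\big[D_\varphi^{x_k^*}(x_k,x_\infty)\big]\le C'(1-c)^k\|f(x_0)\|^2,\qquad C'=\frac{2C\tmax^2\smax^2}{\gamma c^2}.
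\end{equation}
Conversely, under Assumption \ref{asm} alone, if a run stays in $\cD$ and satisfies \eqref{eq:lin}, then \eqref{eq:EB} holds at $(x_0,x_0^*)$ with $\Theta=C'$.
\end{thm}

\begin{prop}\label{prop}
Consider case i) of Theorem \ref{thm1}.

i) In the setting of Lemma \ref{lem:EB}, every step with $r_k<r_*$ satisfies
\[
\E_kr_{k+1}^2\le\Big[1-p\Big(1-\frac\delta{\delta_*}\Big)(1-\eta)\min\Big\{1,\frac{(1-\eta)\tmin}{Mh^2}\Big\}\Big]r_k^2.
\]

ii) Instead of assuming that the iterates lie in $\cD$, suppose that $\cD$ contains the closed ball of radius $2\beta$ about $x_0$. Then there is an event $\Omega$ of probability at least $1-2\tmax\,\smax r_0/(\gamma c\beta)$ on which all iterates lie in $\cD$, and $\E[1_\Omega r_k^2]\le2(1-c)^kr_0^2$ for all $k$.
\end{prop}

\begin{rem}\label{rem:en}
For the elastic net, Lemma \ref{lem:EB} applies with $M=\gamma=1$. So Theorem \ref{thm1} covers this penalty whenever $\cD$ is a polyhedron or $\nabla f(\hat x)$ has full column rank. In the second case $x_\infty=\hat x$ is the solution of \eqref{eq:opt}. Neither $r_*$ nor the factor in Proposition \ref{prop} i) depends on $\lambda$.

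For a consistent linear system of any shape and rank, take $\cD=\R^n$ and $\eta=H=0$. Then \eqref{eq:lin} holds with the same constants for all starting points, provided that
\begin{equation}\label{eq:range}
0<\delta<2/\kappa_b^2,\qquad\kappa_b:=\max_J\smax_J/\smin_J.
\end{equation}
For single columns or orthonormal blocks this is the full range $0<\delta<2$.
\end{rem}

Next we drop separability.

\begin{thm}\label{thm2}
Let Assumption \ref{asm} and the error bound hold, where $\cD$ need not be convex, and let the iterates lie in $\cD$. Suppose that $\|\nabla f(x)v\|\ge\smin\|v\|$ for all $x\in\cD$ and $v\in\R^n$, and that $\kappa=\smax/\smin<1+\sqrt2$. Put
\[
\mu=\frac{\kappa(\kappa-1)}{\kappa+1}<1,\qquad\eta_*=\frac{1-\mu^2}{1+\mu^2},\qquad Q_*=\frac{2(\eta_*-\eta)}{\kappa^5}.
\]
If $\eta<\eta_*$ and $0<\delta<Q_*$, then
\[
\frac\gamma2\E\|x_k-\hat x\|^2\le\E\big[D_\varphi^{x_k^*}(x_k,\hat x)\big]\le(1-c_*)^kD_\varphi^{x_0^*}(x_0,\hat x),\qquad c_*=\frac{p\gamma\delta\kappa^2(Q_*-\delta)}{2\smin^2\Theta}.
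\]
\end{thm}

\begin{rem}
For $M$-smooth $\varphi$ and a partition, the appendix of \cite{Bao} derives the range $0<\delta<Q$ and the rate constant $c_0$, where
\[
Q=\frac{2(1-\eta)}{\kappa^4}-\frac{2(1-\kappa^{-2})(1+\eta)^2}{1-\eta},\qquad c_0=\frac{\gamma\delta\kappa^2(Q-\delta)}{2\tau M(1+\eta)^2}.
\]
The formulas printed in the statement of that theorem each differ from these in one coefficient, and we compare with the derived values. The conditions on $\kappa$ and $\eta$ in \cite{Bao} amount to $Q>0$.

Since $1-\eta_*\le\mu\le\kappa-1$, we have
\[
\tfrac12\kappa^5Q\le\kappa-\eta-\kappa^3(\kappa^2-1)\le2-\kappa-\eta\le\eta_*-\eta.
\]
Hence $Q\le Q_*$. By \eqref{eq:c2} the error bound holds with $\Theta=M(1+\eta)^2/(2\smin^2)$, so $c_*\ge2c_0$. At $\kappa=1.25$, for instance, \cite{Bao} needs $\eta<1/31$, while Theorem \ref{thm2} allows $\eta\le0.96$.
\end{rem}

\section{Examples}\label{sec3}

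The following examples are exact and use linear systems on $\cD=\R^n$.

\begin{exm}\label{ex1}
The bound in \eqref{eq:range} cannot be increased. Let $\kappa_0>1$ and $2/\kappa_0^2<\delta<2$, and let $\varphi$ be the elastic net. There are a nonsingular system and a partition with $\kappa_b\le\kappa_0$ for which no constants $C,c$ make \eqref{eq:lin} true for all starting points near $\hat x$.
\end{exm}

For an integer $\tau$ put
\[
t(\nu)=\delta\,\frac{2\nu^2+\tau-1}{2\nu^4+\tau-1}.
\]
We have $t(1)=\delta<2$, and $\kappa_0^2t(\kappa_0)>2$ for large $\tau$. Fix such a $\tau$ and choose $\nu\in(1,\kappa_0)$ with $\nu^2t(\nu)=2$.

Index the unknowns by pairs $(i,j)\in\{1,\dots,\tau\}^2$, and let $J_i$ consist of the pairs with first entry $i$. Let $u_{ij}$ be an orthonormal basis of $\R^{\tau^2}$. Column $(i,i)$ of $A$ is $\nu u_{ii}$, and column $(i,j)$ is $(u_{jj}+u_{ij})/\sqrt2$ for $j\ne i$. Then $A$ is nonsingular. Each block has orthogonal columns of lengths $\nu,1,\dots,1$, so $\kappa_b=\nu$. Let $f(x)=A(x-\hat x)$, where $\hat x_{ii}=1$ and $\hat x_{ij}=0$ for $j\ne i$.

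Let $0<\epsilon<1$, and consider a state with
\[
x_{ii}^*=\lambda+1+\epsilon_i/\nu,\quad\epsilon_i=\pm\epsilon,\qquad|x_{ij}^*|\le\lambda\quad(j\ne i).
\]
Soft thresholding gives $f(x)=\sum_i\epsilon_iu_{ii}$. The gradient has entries $g_{ii}=\nu\epsilon_i$ and $g_{ij}=\epsilon_j/\sqrt2$, so every block has step size $t(\nu)=2/\nu^2$. A step on $J_i$ therefore replaces $\epsilon_i$ by $-\epsilon_i$ and changes each $x_{ij}^*$, $j\ne i$, by less than $2\epsilon$.

Given $k\ge1$, start with $x_{ij}^*=0$ for $j\ne i$ and with $\epsilon<\lambda/(2k)$. The state keeps the above form for $k$ steps, so $r_k=r_0>0$ on every sample path. Since $k$ is arbitrary, the claim follows. The obstruction comes from the $\ell_1$ term: for $\lambda=0$ the step is a relaxed exact line search, and every $\delta\in(0,2)$ is admissible.

\begin{exm}\label{ex2}
The constant $1+\sqrt2$ in Theorem \ref{thm2} cannot be increased, and Theorem \ref{thm1} is false without separability. For each $\kappa>1+\sqrt2$ there are a system with condition number $\kappa$ and a strongly convex quadratic $\varphi$ such that, with single-column blocks, $\E\|x_k-\hat x\|^2\to\infty$ for every $\delta>0$ and almost every $x_0$.
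\end{exm}

Let $n$ be even. Let $\Pi_1,\Pi_2$ project onto the two halves of the coordinates, and let $u_1,u_2$ be the normalized indicator vectors of these halves. Put
\[
B=\Pi_1+\kappa^2\Pi_2+\frac{\kappa^2-1}2\big(u_1u_1^T-u_2u_2^T+u_1u_2^T+u_2u_1^T\big).
\]
On the span of $u_1,u_2$, this matrix acts as $\frac12\left(\begin{smallmatrix}\kappa^2+1&\kappa^2-1\\\kappa^2-1&\kappa^2+1\end{smallmatrix}\right)$. On the orthogonal complement it acts as $\Pi_1+\kappa^2\Pi_2$. Its eigenvalues are thus $1$ and $\kappa^2$, so $f(x)=B^{1/2}x$ has condition number $\kappa$, and $\hat x=0$.

The diagonal entries of $B$ on the two halves are $1+(\kappa^2-1)/n$ and $\kappa^2-(\kappa^2-1)/n$. With $W=\operatorname{diag}(B)^{-1}$ and $v=u_1-\kappa u_2$,
\[
\lim_{n\to\infty}v^TWBv=\kappa^2+1-\frac{\kappa^2-1}2\Big(\kappa+\frac1\kappa\Big)=\frac{\kappa^2+1}{2\kappa}(1+2\kappa-\kappa^2)<0.
\]
Fix $n$ with $v^TWBv<0$. For small $\epsilon>0$, the matrix $\Sigma=vv^T+\epsilon I$ satisfies $\operatorname{tr}(\Sigma WB)=v^TWBv+\epsilon n<0$. Hence $\Sigma WB$ has an eigenvalue $\zeta$ with negative real part. Let $z^T$ be a corresponding left eigenvector.

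Take $\varphi(x)=\frac12x^T\Sigma^{-1}x$. Column $j$ has step size $\delta\gamma/B_{jj}$, so $x_{k+1}=x_k-\delta\gamma\Sigma P_kWBx_k$. It follows that
\[
z^T\E x_k=(1-\delta\gamma\zeta/n)^kz^Tx_0.
\]
Since $|1-\delta\gamma\zeta/n|>1$, we get $\E\|x_k\|^2\ge\|\E x_k\|^2\to\infty$ whenever $z^Tx_0\ne0$.

\begin{exm}\label{ex3}
If \eqref{eq:sys} has several solutions, the limit in Theorem \ref{thm1} need not solve \eqref{eq:opt}.
\end{exm}

Take $f(x)=(1,1)x-1$ on $\R^2$, $\varphi=\frac12\|\cdot\|^2$, single columns, $\delta=\gamma=1$ and $x_0^*=0$. The method stops at a coordinate vector after one step, whereas \eqref{eq:opt} is solved by $(\frac12,\frac12)^T$.

\section{Conclusion}\label{sec4}

For separable penalties, linear convergence of the SCBNB method follows from a Bregman error bound. It requires neither smoothness of the penalty, nor full column rank, nor a small condition number, and it holds for the elastic net. For nonseparable penalties the worst-case threshold for the condition number is $1+\sqrt2$. We have not settled the endpoints $\kappa=1+\sqrt2$ and $\delta=2/\kappa_b^2$, and we do not claim that $\eta_*$ or the rate constants are optimal.

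\appendices
\section{Proof of Theorem \ref{thm1}}

We combine Lemma \ref{lem:move} with a descent estimate of the kind used for linearized Bregman iterations in \cite{Benning}. Write $J=\xi_k$. From $P_kd_k=d_k$, \eqref{eq:b1} and \eqref{eq:t},
\begin{equation}\label{eq:mono}
-\langle g_k,d_k\rangle\ge\frac\gamma{t_k}\|d_k\|^2\ge\frac{\smin_J^2}\delta\|d_k\|^2\ge\frac\gamma\tmax\|d_k\|^2.
\end{equation}
Since $d_k$ is supported in $J$ and $\cD$ is convex, $\|f(x_{k+1})-f(x_k)\|\le\smax_J\|d_k\|$. Expanding $\|f(x_{k+1})\|^2$ gives
\begin{equation}\label{eq:exp}
r_{k+1}^2\le r_k^2+2\langle g_k,d_k\rangle+\smax_J^2\|d_k\|^2+2r_k\|f(x_{k+1})-f(x_k)-\nabla f(x_k)d_k\|.
\end{equation}
With $y$ from \eqref{eq:EB} we have $r_0\le\smax\|x_0-y\|\le\smax\theta r_0$, so $\smax\theta\ge1$. Also $N\tmax\ge4\Theta=2\gamma\theta^2$ and $a\le1/(12\smax)$. Hence
\begin{equation}\label{eq:small}
\frac{2\gamma a^2}{N\tmax}\le\frac{a^2}{\theta^2}\le\frac1{144}.
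\end{equation}

\emph{Case i).} The last term in \eqref{eq:exp} is at most $Hr_k\|d_k\|^2$. If $r_k\le R$, the definition of $\delta_*$ and \eqref{eq:mono} give
$(\smax_J^2+Hr_k)\|d_k\|^2\le-2(\delta/\delta_*)\langle g_k,d_k\rangle$. Therefore
\begin{equation}\label{eq:desc}
r_{k+1}^2\le r_k^2+2\Big(1-\frac\delta{\delta_*}\Big)\langle g_k,d_k\rangle\le r_k^2-2\Big(1-\frac\delta{\delta_*}\Big)\frac\gamma\tmax\|d_k\|^2.
\end{equation}
By induction, $r_k$ is nonincreasing on every path, and \eqref{eq:desc} holds for all $k$. Sum over $k<K$ and use $S\ge a^2r_0^2/N$ from Lemma \ref{lem:move}:
\begin{equation}\label{eq:win}
\E r_K^2\le(1-c_1)r_0^2,\qquad c_1=\frac{2(1-\delta/\delta_*)\gamma a^2}{N\tmax}=Kc.
\end{equation}
The same estimate holds conditionally for the run restarted at any time $jK$ (trivially so if $r_{jK}=0$). By \eqref{eq:small}, $c_1\le1/2$. Monotonicity and Bernoulli's inequality now give
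\[
\E r_k^2\le(1-c_1)^{\lfloor k/K\rfloor}r_0^2\le2(1-c_1)^{k/K}r_0^2\le2(1-c)^kr_0^2.
\]

\emph{Case ii).} Here $\nabla f$ is uniformly continuous. Choose $\ell>0$ such that $\|\nabla f(x)-\nabla f(x')\|\le\varepsilon$ whenever $\|x-x'\|\le\ell$. Then \eqref{eq:mod} holds with $H=2\smax/\ell$, and $a$ does not depend on $\delta$.

By \eqref{eq:t}, $\|d_k\|\le\tmax\,\smax R/\gamma$. So the last term in \eqref{eq:exp} is at most $2\omega_\delta r_k\|d_k\|$, where $\omega_\delta$ is independent of the run and tends to $0$ as $\delta\to0$. Lemma \ref{lem:move} gives $\|r_k\|_{L^2}\le U/a+2\smax U\le2U/a$ for $k\le K$. Thus
\[
\sum_{k<K}\E\big[r_k\|d_k\|\big]\le\frac{2U}a\sqrt{KS}=\frac{2NS}{a\sqrt p}.
\]
Summing \eqref{eq:exp} and using \eqref{eq:mono}, we get
\[
\E r_K^2\le r_0^2-\Big(2\gamma-\tmax\,\smax^2-\frac{4\omega_\delta N\tmax}{a\sqrt p}\Big)\frac S\tmax.
\]
As $\delta\to0$, we have $\tmax\to0$, and $N\tmax\le2\tmax+4\rho\Theta/(1-\eta)$ stays bounded. Choose $\delta_0$ so that the bracket is at least $\gamma$ for all $\delta\le\delta_0$. Then $0\le\E r_K^2\le r_0^2-\gamma S/\tmax$. Together with Lemma \ref{lem:move}, this yields
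\[
\E r_K^2\le(1-c_2)r_0^2,\quad c_2=\frac{\gamma a^2}{N\tmax},\qquad\text{and}\qquad
\E r_k^2\le C_2r_0^2\ \ (k\le K),\quad C_2=\Big(1+2\smax\sqrt{N\tmax/\gamma}\Big)^2.
\]
Restarting at the times $jK$ and using \eqref{eq:small} proves \eqref{eq:lin} with $C=2C_2$ and $c=c_2/K$.

\emph{Convergence of the iterates.} By \eqref{eq:t}, \eqref{eq:lin} and $1-\sqrt{1-c}\ge c/2$,
\[
\sum_{j\ge k}\|x_{j+1}^*-x_j^*\|_{L^2}\le\frac{2\sqrt C\,\tmax\,\smax}c(1-c)^{k/2}r_0.
\]
Hence $x_k^*$ converges almost surely and in $L^2$ to some $x_\infty^*$, and the right side bounds $\|x_k^*-x_\infty^*\|_{L^2}$. By continuity, $x_k\to x_\infty=\nabla\varphi^*(x_\infty^*)\in\cD$. Fatou's lemma and \eqref{eq:lin} give $f(x_\infty)=0$ almost surely. Now \eqref{eq:it} follows from \eqref{eq:b1}.

\emph{The converse.} The preceding paragraph used only Assumption \ref{asm} and \eqref{eq:lin}. For $k=0$ it gives $\E[D_\varphi^{x_0^*}(x_0,x_\infty)]\le C'r_0^2$. So some realization $y\in\cS$ of $x_\infty$ satisfies \eqref{eq:EB} with $\Theta=C'$. \qed

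\section{Proof of Proposition \ref{prop}}

i) We compare with a point on the segment towards a solution, as is usual for coordinate descent \cite{RT}. Take $y$ from Lemma \ref{lem:EB} i) at $x_k$, and let $e=x_k-y$ and $s\in[0,1]$. Apply \eqref{eq:b2} with $w=x_k-sP_ke$ and divide by $t_k$:
\[
\langle g_k,d_k\rangle\le-s\langle P_kg_k,e\rangle+\frac1\tmin D_\varphi^{x_k^*}(x_k,x_k-sP_ke).
\]
By separability, the Bregman distance on the right has conditional mean $pD_\varphi^{x_k^*}(x_k,x_k-se)$. With \eqref{eq:c1} and Lemma \ref{lem:EB} i),
\[
\E_k\langle g_k,d_k\rangle\le-p\Big(s(1-\eta)-\frac{Mh^2s^2}{2\tmin}\Big)r_k^2.
\]
For $s=\min\{1,(1-\eta)\tmin/(Mh^2)\}$ the right side is at most $-\frac12ps(1-\eta)r_k^2$. Insert this into the first inequality of \eqref{eq:desc}.

ii) Put $T=K\tmax\,\smax/\gamma$. The asserted failure probability is $2Tr_0/(c_1\beta)$, so we may assume $Tr_0\le\beta$. Let $\Omega_j$ be the event that $x_0,\dots,x_{jK}\in\cD$ and $\|x_{lK}-x_0\|\le\beta$ for all $l\le j$. On $\Omega_j$, induction with \eqref{eq:t} and \eqref{eq:desc} shows that the next $K$ iterates are within $Tr_{jK}\le\beta$ of $x_{jK}$, and hence lie in $\cD$. So \eqref{eq:win} applies conditionally on $\Omega_j$, and
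\[
\E[1_{\Omega_j}r_{jK}^2]\le(1-c_1)^jr_0^2.
\]
Let $\Omega=\bigcap_j\Omega_j$ and $Z=T\sum_j1_{\Omega_j}r_{jK}$. Outside $\Omega$ we have $Z>\beta$, while $\E Z\le2Tr_0/c_1$. Markov's inequality gives the probability bound. The estimate for $\E[1_\Omega r_k^2]$ follows from the last display and monotonicity, as in case i) above. \qed

\section{Proof of Theorem \ref{thm2}}

The proof bounds the angle between two vectors in the residual space. The half-angle estimate below is a form of the generalized Wielandt inequality \cite{LS}. The same mechanism underlies Strang's positivity criterion for Jordan products \cite{Strang}.

By \eqref{eq:c2}, $\cS=\{\hat x\}$. If $x_k=\hat x$, the iteration has stopped, so let $e=x_k-\hat x\ne0$. All step sizes lie in $[\delta\gamma/\smax^2,\delta\gamma/\smin^2]$. Hence
\[
\E_k[t_kP_k]=\frac{p\delta\gamma}{\smin\,\smax}V,
\]
where $V$ is diagonal with entries in $[1/\kappa,\kappa]$. Each entry satisfies $|1-V_{jj}|\le\frac{\kappa-1}{\kappa+1}(1+V_{jj})$, so $\|e-Ve\|\le\frac{\kappa-1}{\kappa+1}\|e+Ve\|$. For $u=\nabla f(x_k)e$ and $u'=\nabla f(x_k)Ve$ it follows that
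\[
\|u-u'\|\le\mu\|u+u'\|,\qquad\|u'\|\ge\smin\|e\|/\kappa\ge\|u\|/\kappa^2.
\]
Squaring the first inequality gives $\langle u,u'\rangle\ge\frac12\eta_*(\|u\|^2+\|u'\|^2)\ge\eta_*\|u\|\|u'\|$.

Let $O$ be the rotation in the plane of $u,u'$ that maps $u/\|u\|$ to $u'/\|u'\|$ and fixes the orthogonal complement. If these unit vectors coincide, let $O=I$. Then $\langle z,Oz\rangle\ge\eta_*\|z\|^2$ for all $z$. The tangential cone condition gives $\|u-f(x_k)\|\le\eta r_k$, so
\[
\langle f(x_k),u'\rangle=\frac{\|u'\|}{\|u\|}\Big(\langle f(x_k),Of(x_k)\rangle+\langle f(x_k),O(u-f(x_k))\rangle\Big)\ge\frac{\eta_*-\eta}{\kappa^2}r_k^2.
\]
Write $D_k=D_\varphi^{x_k^*}(x_k,\hat x)$. By \eqref{eq:b3} and \eqref{eq:P},
\begin{align*}
\E_kD_{k+1}&\le D_k-\frac{p\delta\gamma}{\smin\,\smax}\langle f(x_k),u'\rangle+\frac{p\delta^2\gamma\smax^2}{2\smin^4}r_k^2\\
&\le D_k-\frac{p\delta\gamma}{\smin^2}\Big(\frac{\eta_*-\eta}{\kappa^3}-\frac{\delta\kappa^2}2\Big)r_k^2=D_k-c_*\Theta r_k^2.
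\end{align*}
The error bound gives $\Theta r_k^2\ge D_k$, so $\E_kD_{k+1}\le(1-c_*)D_k$. Taking expectations, iterating and applying \eqref{eq:b1} completes the proof. \qed

\end{document}
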